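# Online Density Estimation Without the Partition Function for Exponential Families That Drift Slowly From a Known Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret bounds for drifting exponential families assume that the log-partition function or its gradient can be computed, which is intractable already for Ising models. We show that slow drift can replace this computation. We consider independent samples from a family with a bounded sufficient statistic and Fisher information at least $\lambda$ along an unknown parameter path. The path starts at a density that can be sampled and evaluated. Let $C$ be the sum of its step lengths over $T$ rounds and $V$ the sum of their squares. If $V+1/T$ is small, our polynomial-time estimator outputs nearly normalized densities and has regret $1+C^{2/3}T^{1/3}+TV$ with high probability, under the log-loss with a charge for total mass. This holds up to factors polynomial in $1/\lambda$ and $\log T$, without knowledge of $C$, $V$, or $\lambda$. The term $TV$ is necessary, up to logarithmic factors, for every estimator that uses the statistic as a black box polynomially often. The upper bound covers Ising models of any constant width that drift from the uniform distribution. In contrast, under the symmetric external Diffie–Hellman assumption, polynomial-time estimators suffer linear regret over polynomial horizons on *stationary* Ising sources of any fixed width above one.**

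***Index Terms*—Computational lower bound, exponential family, Ising model, nonstationary source, online density estimation, partition function.**

## I. Introduction

Anomaly detection, model comparison, and reweighting of streaming data all need the numerical value of a density at each new sample. For an exponential family whose parameter travels a distance $C$ in $T$ rounds, Raginsky *et al.* [1] obtained log-loss regret $O((1+C)\sqrt T)$. Gokcesu and Kozat [2] improved this to $O(\sqrt{(1+C)T})$ for unknown $C$ by mixing gradient descent estimators. For exp-concave and mixable losses, the optimal order is now known to be $C^{2/3}T^{1/3}$, up to logarithmic and dimension factors [3]–[5].

All of these methods need the loss or its gradient, and in density estimation the loss contains the log-partition function. For Ising models, this function is NP-hard to approximate [6]. Recovering the natural parameter from the mean of the statistic is also hard in general [7]. Methods based on conditional likelihoods recover the couplings [8], [9], but they leave the normalizer, and hence every density value, undetermined. We ask what regret is possible when the cost of normalization is counted.

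Let $f_0$ be a density on $\mathcal X$ and $\mathcal T:\mathcal X\to\mathbb R^d$ a statistic. We observe independent samples $x_t\sim f_t$, where

$$f_t(x)=f_0(x)\exp\big(\langle\alpha_t,\mathcal T(x)\rangle-A(\alpha_t)\big)\tag{1}$$

and $A$ is the log-partition function. The path $(\alpha_t)$ is deterministic and unknown. We assume the following.

- **(A1)** $\alpha_0=0$, and $f_0$ can be sampled and evaluated.
- **(A2)** $\mathcal T$ can be evaluated, and $\|\mathcal T(x)\|\le1$.
- **(A3)** $\nabla^2A(\alpha_t)\succeq\lambda I$ for $0\le t\le T$, with $\lambda>0$. (Hence $\lambda\le1/d$.)

The *drift* and the *energy* of the path are

$$C=\sum_{t=1}^T\|\alpha_t-\alpha_{t-1}\|,\qquad V=\sum_{t=1}^T\|\alpha_t-\alpha_{t-1}\|^2.\tag{2}$$

At constant speed, $V=C^2/T$. A path of small energy can therefore be long, and $f_T$ can be nearly singular with respect to $f_0$.

Before seeing $x_t$, an estimator declares a positive function $\hat f_t$ that it can evaluate, with mass $Z_t=\int\hat f_t$. The *plain regret* and the *regret* are

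$$D_T=\sum_{t=1}^T\log\frac{f_t(x_t)}{\hat f_t(x_t)},\qquad R_T=D_T+\sum_{t=1}^T(Z_t-1).\tag{3}$$

They coincide for normalized estimates. The regret $R_T$ corresponds to the generalized Kullback–Leibler divergence [10]. It is never smaller than the plain regret of $\hat f_t/Z_t$, so misreporting the mass cannot help. The plain regret is a fair criterion when $Z_t\le1$ is enforced. We treat both criteria.

Normalizing a density by integrating along a path is the classical idea of thermodynamic integration and annealing [11]–[14]. It has also been used in change detection [15]. In those works, the user chooses the path, knows its parameters, and must sample along it. Telescoping density ratio estimation [16], [17] likewise uses bridges designed by the user. Closest to our setting is [18], which estimates the time derivative of the natural parameter without the normalizer. Here, the path is unknown and need not be differentiable, and each point on it yields one sample. The current parameter can then be located only at a cube-root rate, while we want the integral at a square-root rate.

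Our contributions are the following.

1. Under (A1)–(A3) and for small $V+1/T$, we give a polynomial-time estimator with regret $1+C^{2/3}T^{1/3}+TV$. Given $\lambda$ and a small bound $\bar V\ge V$, a variant keeps $Z_t\le1$ and has plain regret $\sqrt T+T\sqrt{\bar V}$. These guarantees hold with high probability, up to factors polynomial in $1/\lambda$ and $\log T$.
2. We prove that the terms $TV$ and $T\sqrt{\bar V}$ are optimal, up to logarithmic factors, among estimators that make polynomially many black-box evaluations of $\mathcal T$.
3. Under a standard cryptographic assumption, we prove that stationary Ising sources of any fixed width above one force linear regret in polynomial time, even if their couplings are known. The same models become tractable when the source drifts to them slowly from the uniform distribution.

To our knowledge, these are the first sublinear regret bounds achievable in polynomial time for general drifting Ising models of bounded width. Unlike the bounds in [1]–[5], they concern samples from (1) and do not hold for every individual sequence.

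Section II constructs a tracker for the moments of the source. Section III converts its trajectory into density estimates. Section IV proves the lower bounds, and Section V concludes.

## II. Basic Moment Tracker

In this section, we construct a tracker that stays close to the moments of the source while spending little more energy than the source does.

Fix a failure probability $\delta\in(0,1)$, and put $L=8\log(12T/\delta)$, $\Lambda=L/\lambda$, and $U=V+1/T$. We write $X\lesssim Y$ if $X\le\Lambda^{c'}Y$ for an absolute constant $c'$, and $O^*(Y)$ for a term of norm $\lesssim Y$. Matrices carry the Frobenius norm.

We treat the normalizer as one more coordinate. Let

$$\phi(x)=\frac{(1,\mathcal T(x))}{\sqrt2},\qquad w_t=\sqrt2\,(-A(\alpha_t),\alpha_t),$$

so that $\|\phi\|\le1$ and $f_t=f_0e^{\langle w_t,\phi\rangle}$. For $w\in\mathbb R^{d+1}$, define

$$m(w)=\int\phi\,e^{\langle w,\phi\rangle}f_0,\qquad H(w)=\nabla m(w)=\int\phi\phi^{\top}e^{\langle w,\phi\rangle}f_0.$$

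Then $m(w)$ is $\sqrt2$ times the first column of $H(w)$. Differentiating (1) along a segment and using (A2) gives

$$\|f_t-f_s\|_1\le\|\alpha_t-\alpha_s\|,\qquad\|w_t-w_s\|\le2\|\alpha_t-\alpha_s\|.\tag{4}$$

We divide time into $K=\lceil T/9\rceil$ epochs of nine rounds, setting $\alpha_t=\alpha_T$ for $t>T$. The first sample of an epoch is its *pilot*, and $Y_k$ denotes $\phi\phi^\top$ at the pilot of epoch $k$. The tracker uses no other observations. It chooses among exponentially spaced windows by a comparison in the spirit of Lepski's method [19].

**Algorithm 1** Basic Moment Tracker

1. Let $M_0$ be the average of $\phi\phi^\top$ over $T$ independent draws from $f_0$.
2. For each window length $n\in\{1,2,4,\dots\}$ with $n\le T$, set $\epsilon_n=\sqrt{L/n}$.
3. **For** $k=1,\dots,K$:
   - Let $\bar Y_{k,n}$ be the average of $Y_i$ over $(j-1)n<i\le jn$, where $j=\lfloor k/n\rfloor$. If $k<n$, let $\bar Y_{k,n}=M_0$.
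   - Select the smallest $n$ with $\|\bar Y_{k,n}-M_{k-1}\|>3\epsilon_n$.
   - Set $M_k=M_{k-1}+(\bar Y_{k,n}-M_{k-1})/n$. If no window qualifies, set $M_k=M_{k-1}$.

Write $H_k=H(w_{9k})$. We denote the error of the tracker by $r_k=\|M_{k-1}-H_k\|$ and its step length by $s_k=\|M_k-M_{k-1}\|$. The next theorem bounds both.

*Theorem 1:* Under (A1)–(A3), with probability at least $1-\delta/2$, we have $\|M_0-H_0\|\le\sqrt{L/T}$ and

$$\sum_{k=1}^Kr_k^2\lesssim1+C^{2/3}T^{1/3},\qquad\max_{k\le K}r_k^4+\sum_{k=1}^K\big(r_k^6+s_k^2\big)\lesssim U.\tag{5}$$

*Proof of Theorem 1:* Let $\Delta_k=\sum_{t=9k-8}^{9k}\|\alpha_t-\alpha_{t-1}\|$, so that $\sum_k\Delta_k=C$ and $\sum_k\Delta_k^2\le9V$. Define

$$g_k=\max_{1\le j\le k}\frac{\Delta_{k-j+1}+\dots+\Delta_k}{j}.$$

We have $g_k\le\sum_{i\le k}\Delta_i/(k-i+1)$. The Hardy–Littlewood maximal inequality [20] states that $\sum_kg_k^2\le4\sum_k\Delta_k^2$. Therefore,

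$$\sum_{k\le K}g_k\le C(1+\log T),\qquad\sum_{k\le K}g_k^2\le36V.\tag{6}$$

We also use Pinelis's inequality [21]. For independent centered Euclidean vectors with $\|\xi_i\|\le b_i$,

$$\Pr\Big\{\max_j\Big\|\sum_{i\le j}\xi_i\Big\|\ge u\Big\}\le2\exp\Big(-\frac{u^2}{2\sum_ib_i^2}\Big).\tag{7}$$

The algorithm forms at most $2K+1\le3T$ distinct averages. By (7), with probability at least $1-\delta/2$, every average of $n$ terms is within $\sqrt{L/n}$ of its mean. The block used for $\bar Y_{k,n}$ lies within the last $2n$ epochs. On this event, (4) therefore gives

$$\|\bar Y_{k,n}-H_k\|\le\epsilon_n+2ng_k.\tag{8}$$

This also holds for $k<n$, since $\|H_0-H_k\|\le kg_k$.

Fix $k$, and abbreviate $r=r_k\le2$ and $g=g_k$. If window $n$ is selected, (8) implies $\epsilon_n<r/2+ng$. Consequently,

$$\|M_k-H_k\|\le r-\frac r{2n}+3g,\qquad s_k\le\frac{3r}{2n}+3g.\tag{9}$$

If $r\le2ng$, then $s_k\le6g$. Otherwise $\epsilon_n<r$, so $1/n<r^2/L$. In all cases,

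$$s_k\le r_k^3+6g_k.\tag{10}$$

Put $a=1/(100L)$. We claim that

$$\|M_k-H_k\|\le r-ar^3+8g+4\sqrt L\,T^{-3/2}.\tag{11}$$

The left side is always at most $r+3g$, so we may assume $r>0$. Let $n_*$ be the power of two in $[25L/r^2,50L/r^2)$. Then $\sqrt{L/n_*}\le r/5$ and $ar^3\le r/(2n_*)$. There are three cases.

- If a window $n\le n_*$ is selected, (9) gives (11).
- If none is selected up to $n_*$ and $n_*\le T$, then (8) gives $r\le4\epsilon_{n_*}+2n_*g$. Hence $ar^3\le r/(2n_*)\le5g$.
- If $n_*>T$, then $r^2<50L/T$, and so $ar^3\le4\sqrt L\,T^{-3/2}$.

This proves (11). With $b_k=8g_k+\Delta_{k+1}+4\sqrt L\,T^{-3/2}$, we obtain

$$r_{k+1}\le r_k-ar_k^3+b_k,\qquad r_1\le\sqrt{L/T}+\Delta_1.\tag{12}$$

Summing (12) and using (6) gives $\sum_kr_k^3\lesssim C+T^{-1/2}$. Hölder's inequality then yields the first bound in (5).

For the second bound, let $h=\min\{2-r_k,\ b_k-ar_k^3\}$. Then $r_{k+1}\le r_k+h\le2$ and $-ar_k^3\le h\le b_k-ar_k^3$. The second derivative of $x^4$ is at most $48$ on $[0,2]$, so

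$$r_{k+1}^4\le r_k^4+4r_k^3(b_k-ar_k^3)+24(a^2r_k^6+b_k^2)\le r_k^4-ar_k^6+\frac{3b_k^2}{a}.$$

Here we used $4r_k^3b_k\le2ar_k^6+2b_k^2/a$ and $24a\le1$. Moreover, $r_1^4\le4r_1^2\lesssim U$, and $\sum_kb_k^2\lesssim U$ by (6). Summation bounds $\max_kr_k^4$ and $\sum_kr_k^6$. Finally, (10) and (6) bound $\sum_ks_k^2$. □

## III. Density Estimation Without the Partition Function

Let $m_k$ be $\sqrt2$ times the first column of $M_k$. We would like to declare $f_0e^{\langle\omega_k,\phi\rangle}$, where $m(\omega_k)=m_k$. Solving this equation is the intractable step. We instead integrate its differential form, $d\omega=H(\omega)^{-1}dm$, along the trajectory of the tracker.

The integrand must be estimated at $\omega_{k-1}$, whereas the data come from an unknown nearby parameter. The plug-in estimate $M_{k-1}^{-1}$ has error of order $r_k$. The bounds in (5) call for a bias of order $r_k^3$. We achieve this with products of independent samples, as in higher order bias correction [22].

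Let $B=M_{k-1}^{-1}$, using the pseudoinverse if necessary. Let $\phi_1,\dots,\phi_8$ be the values of $\phi$ at the eight remaining samples of epoch $k$. Define

$$\begin{aligned}
u_i&=B(m_{k-1}-\phi_i),\qquad i=1,2,\\
u_3&=2u_1-B\phi_3\,\langle u_1,\phi_3\rangle\big(1+\tfrac12\langle u_2,\phi_3\rangle\big),\\
S&=\phi_4\phi_4^\top\big(1+\langle u_3,\phi_4\rangle+\tfrac12\langle u_1,\phi_4\rangle\langle u_2,\phi_4\rangle\big).
\end{aligned}\tag{13}$$

Form $S'$ in the same way from $\phi_5,\dots,\phi_8$, and put

$$G_k=\big[I+(I-BS)+(I-BS)(I-BS')\big]B.\tag{14}$$

**Algorithm 2** Integrating Density Estimator

1. Initialize Algorithm 1 and set $\hat w_0=0$.
2. **For** $k=1,\dots,K$:
   - In each round $t$ of epoch $k$, declare $\hat f_t=f_0e^{\langle\hat w_{k-1},\phi\rangle}$.
   - At the end of the epoch, obtain $M_k$ and $m_k$ from Algorithm 1.
   - Compute $G_k$ from (13) and (14).
   - Set $\hat w_k=\hat w_{k-1}+G_k(m_k-m_{k-1})$.

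The algorithm needs $T$ and $\delta$, but none of $C$, $V$, or $\lambda$. After the initial draws, each round costs one evaluation of $f_0$ and $\mathcal T$, and $O(d^3+d^2\log T)$ arithmetic operations. We now state our main result.

*Theorem 2:* There is an absolute constant $c$ with the following property. Assume (A1)–(A3) and

$$\varepsilon:=\Lambda^c\sqrt{V+1/T}\le1.$$

Then, with probability at least $1-\delta$, both of the following hold for Algorithm 2.

1. Every $\hat f_t$ is pointwise within a factor $e^{\pm\varepsilon}$ of a probability density in the family. In particular, $|\log Z_t|\le\varepsilon$.
2. The regret satisfies
$$R_T\le\Lambda^c\big(1+C^{2/3}T^{1/3}+TV\big).$$

*Proof of Theorem 2:* In Steps 1–3, we condition on the initial draws and all pilots, and assume the event of Theorem 1. Then $r_k,s_k,\Delta_k\lesssim U^{1/4}$. None of the hidden exponents depends on $c$. By taking $c$ large, we can thus make these quantities smaller than any fixed power of $1/\Lambda$.

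*Step 1 (the exact trajectory).* For $v=(v_0,v')\in\mathbb R\times\mathbb R^d$ and $\mu=\mathbb E_{f_t}\mathcal T$, assumption (A3) gives

$$2v^\top H(w_t)v\ge(v_0+\langle v',\mu\rangle)^2+\lambda\|v'\|^2\ge\lambda\|v\|^2/3.$$

Hence $H(w_t)\succeq(\lambda/6)I$. Since $\|\phi\|\le1$, on the unit ball around $w_t$ the map $H$ is $3$-Lipschitz and satisfies $H\succeq(\lambda/18)I$.

Suppose that $\rho=\|\bar m-m(w_t)\|<\lambda/36$ for a vector $\bar m$. On the unit ball, the strictly convex function $u\mapsto\mathbb E_{f_t}e^{\langle u,\phi\rangle}-\langle\bar m,u\rangle$ exceeds its value at zero by at least $\lambda\|u\|^2/36-\rho\|u\|$. It therefore has an interior minimizer. Thus, $m(\omega)=\bar m$ has a unique solution, and $\|\omega-w_t\|\le36\rho/\lambda$.

It follows that all $\omega_k$ exist, with

$$\|\omega_0\|\lesssim T^{-1/2},\qquad\|\omega_{k-1}-w_{9k}\|\lesssim r_k,\qquad\|\omega_k-w_{9k}\|\lesssim r_k+s_k.\tag{15}$$

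Each $M_k$ is a convex combination of matrices $\phi\phi^\top$, so the first coordinate of $m_k$ equals $1/\sqrt2$. Hence $f_0e^{\langle\omega_k,\phi\rangle}$ has mass exactly one.

Put $v_k=m_k-m_{k-1}$, so that $\|v_k\|\le\sqrt2s_k$. We have $v_k=\bar H(\omega_k-\omega_{k-1})$, where $\bar H$ is the average of $H$ over the segment from $\omega_{k-1}$ to $\omega_k$. This segment lies in the unit ball around $w_{9k}$. Therefore $\|\omega_k-\omega_{k-1}\|\lesssim s_k$, and

$$\omega_k-\omega_{k-1}=H(\omega_{k-1})^{-1}v_k+O^*(s_k^2).\tag{16}$$

*Step 2 (the bias of $G_k$).* Write $r=r_k$, $\omega=\omega_{k-1}$, and $u=\omega-w_{9k}=O^*(r)$. Since $r\le\lambda/12$, we have $M_{k-1}\succeq(\lambda/12)I$. Thus $\|G_k\|\lesssim1$ for all values of the eight samples, and $E:=I-BH_k=O^*(r)$.

Suppose first that the eight samples all have law $f_{9k}$. Let $\chi(v)=\mathbb E[\phi\langle v,\phi\rangle^2]$ and $\bar u=\mathbb Eu_1=\mathbb Eu_2$. Expanding the exponential gives

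$$\bar u=B\,\mathbb E\big[\phi(e^{\langle u,\phi\rangle}-1)\big]=u-Eu+\tfrac12B\chi(u)+O^*(r^3).$$

In particular, $\bar u=u+O^*(r^2)$. By independence,

$$\mathbb Eu_3=\bar u+E\bar u-\tfrac12B\chi(\bar u)=u+O^*(r^3),$$

and hence

$$\mathbb ES=\mathbb E\big[\phi\phi^\top\big(1+\langle u,\phi\rangle+\tfrac12\langle u,\phi\rangle^2\big)\big]+O^*(r^3)=H(\omega)+O^*(r^3).$$

Let $F=I-BH(\omega)=O^*(r)$. Since $S$ and $S'$ are independent,

$$\mathbb EG_k=(I+F+F^2)B+O^*(r^3)=(I-F^3)H(\omega)^{-1}+O^*(r^3).$$

By (4), the actual joint law of the eight samples is within $8\Delta_k$ of $f_{9k}^{\otimes8}$ in $L^1$. As $G_k$ is bounded, under the actual law we have

$$\mathbb EG_k=H(\omega_{k-1})^{-1}+O^*(r_k^3+\Delta_k).\tag{17}$$

*Step 3 (the accumulated error).* Equations (16) and (17) give

$$\hat w_k-\omega_k=-\omega_0+\sum_{i\le k}(G_i-\mathbb EG_i)v_i+\sum_{i\le k}O^*\big((r_i^3+\Delta_i+s_i)s_i\big).$$

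The last sum is $O^*(U)$ by the Cauchy–Schwarz inequality and (5). Under our conditioning, the $v_i$ are fixed and the $G_i$ are independent. The terms of the first sum have norm $\lesssim s_i$, so (7) applies. With conditional probability at least $1-\delta/4$,

$$\max_k\|\hat w_k-\omega_k\|\lesssim\sqrt U.\tag{18}$$

Since $\|\phi\|\le1$, this proves the first assertion.

*Step 4 (the regret).* We now drop the conditioning. For $t$ in epoch $k$, let $\xi_t=\hat w_{k-1}-w_t$, which is determined before round $t$. With $\psi(y)=e^y-1-y$, round $t$ contributes

$$-\langle\xi_t,\phi(x_t)-m(w_t)\rangle+\int\psi(\langle\xi_t,\phi\rangle)f_t$$

to $R_T$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta/4$ the first terms sum to at most $\frac12\sum_t\|\xi_t\|^2+\log(4/\delta)$.

On the preceding events, (4), (15), and (18) give $\|\xi_t\|\lesssim\sqrt U+r_k+\Delta_k$. In particular, $\|\xi_t\|\le1$, so the second term is at most $\|\xi_t\|^2$. Hence

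$$R_T\lesssim1+TU+\sum_k(r_k^2+\Delta_k^2),$$

and (5) completes the proof. □

At constant speed, the bound has order $1+C^{2/3}T^{1/3}+C^2$. The last term is dominated when $C\le T^{1/4}$. In that range, we obtain the order of [3]–[5] with no access to $A$ or $\nabla A$. We next enforce the constraint $Z_t\le1$.

*Corollary 1:* Assume (A1)–(A3). Suppose that $\lambda$ and a bound $\bar V\ge V$ are known, and that $\bar\varepsilon=\Lambda^c\sqrt{\bar V+1/T}\le1$. With probability at least $1-\delta$, all estimates $e^{-\bar\varepsilon}\hat f_t$ have mass at most one, and their plain regret is $\lesssim\sqrt T+T\sqrt{\bar V}$.

*Proof:* The mass bound follows from Theorem 2. Since $1-Z_t\le\bar\varepsilon$, the plain regret is at most $R_T+2T\bar\varepsilon$. Finally, $TV\le T\sqrt V$, and $C^2\le TV$ gives $C^{2/3}T^{1/3}\le1+T\sqrt V$. □

We now specialize to Ising models. These are the laws on $\{\pm1\}^N$ proportional to $\exp(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j)$. With $\theta_{ji}=\theta_{ij}$, the *width* of the model is $\max_i(|\theta_i|+\sum_{j\ne i}|\theta_{ij}|)$.

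*Corollary 2:* Let $f_0$ be uniform and let every $f_t$ be an Ising model of width at most $\gamma$. Measure $C$ and $V$ on the parameter $\theta$. There is a polynomial $\Pi$ in $N$, $e^\gamma$, and $L$ such that, if $V+1/T\le1/\Pi$, then with probability at least $1-\delta$ Algorithm 2 has

$$R_T\le\Pi\cdot\big(1+C^{2/3}T^{1/3}+TV\big).$$

*Proof:* Take $d=N(N+1)/2$, let $\mathcal T$ list the monomials $x_i$ and $x_ix_j$ divided by $\sqrt d$, and set $\alpha=\sqrt d\,\theta$. We verify (A3) by an argument in the style of [9].

Given any set of other spins, a spin takes either value with probability at least $e^{-2\gamma}/2$. Let $p$ be a centered multilinear quadratic polynomial with variance $\sigma^2$. Conditioning on all but two spins, or all but one, and applying Parseval's identity gives

$$\sigma^2\ge e^{-4\gamma}p_{ij}^2,\qquad\sigma^2\ge e^{-2\gamma}\,\mathbb E\Big(p_i+\sum_{j\ne i}p_{ij}x_j\Big)^2.$$

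Every nonconstant coefficient therefore has magnitude at most $Ne^{2\gamma}\sigma$. For a unit vector $v$, some coefficient of $\langle v,\mathcal T\rangle$ has magnitude at least $1/d$. Thus, (A3) holds with $\lambda=e^{-4\gamma}/(Nd)^2$. □

*Remark 1:* Let $\theta$ be any model of width at most $\gamma$, and let the source have parameter $\min\{1,2t/T\}\theta$ at time $t$. Then $C\le\gamma\sqrt N$ and $TV\le2\gamma^2N$. For fixed $\gamma$ and $\delta$, the regret is $\operatorname{poly}(N,\log T)\,T^{1/3}$ once $T$ exceeds a polynomial in $N$.

*Remark 2:* The updates use $f_0$ only through the initial draws. If $f_0$ is unknown but these draws are available, $e^{\langle\hat w_k,\phi\rangle}$ estimates the likelihood ratio between the current and initial sources.

## IV. Lower Bounds

We first show that the dependence on the energy is necessary for black-box estimators. We then show that an Ising source can be hard when it is not approached gradually. Both proofs use the fact that an estimator with small regret reveals the true log-likelihood of its data.

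*Lemma 1:* For any estimator and source, put $R'=\max\{R_T,0\}+3$. There is an event of probability at least $0.95$ on which

$$|D_T|\le2R'+\sqrt{2TR'}.$$

On the same event, $D_T\ge-3$ if all $Z_t\le1$.

*Proof:* Let $\tilde D$ be the plain regret of the densities $\hat f_t/Z_t$. Since $\mathbb Ee^{-\tilde D}\le1$, we have $\tilde D\ge-3$ with probability at least $0.95$. Moreover,

$$D_T=\tilde D-\sum_t\log Z_t,\qquad R_T=\tilde D+\sum_t\psi(\log Z_t).$$

The last assertion follows immediately. Since $\psi\ge0$, both $|\tilde D|$ and $\sum_t\psi(\log Z_t)$ are at most $R'$. Jensen's inequality and $\psi(y)\ge y^2/(2+|y|)$ now give $|\sum_t\log Z_t|\le R'+\sqrt{2TR'}$. □

### A. Black-Box Estimators

Let $\mathcal X$ be finite and $f_0$ uniform. A *$Q$-query estimator* accesses $\mathcal T$ only by evaluating it at the observations and at no more than $Q$ other points. This count includes evaluations used to compute the values $\hat f_t(x_t)$. The estimator may be randomized, may use unlimited computation, and may even know the path $(\alpha_t)$. Algorithm 2 is a $T$-query estimator.

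*Theorem 3:* There are absolute constants $c_1,c_2>0$ with the following property. Let $Q\ge T$, $d\ge c_1\log Q$, and $c_1d^2/T\le\bar V\le1$. Consider the sources that satisfy (A1)–(A3) with $\lambda=1/(3d)$ and whose steps have length at most $\sqrt{\bar V/T}$. For every $Q$-query estimator, the following hold.

1. For some such source, $R_T\ge c_2T\bar V/d^2$ with probability at least $1/4$.
2. Suppose that, for every such source, all $Z_t\le1$ with probability at least $0.9$. Then, for some such source, $D_T\ge c_2T\sqrt{\bar V}/d$ with probability at least $1/2$.

*Proof of Theorem 3:* We build two families whose log-partition functions separate too slowly to be detected along a long path. We choose $c_2$ small and then $c_1$ large.

*Step 1 (the path).* Let $J=\lfloor\frac34\sqrt{T\bar V}/d\rfloor$. Then $J\le\sqrt T$, and $J$ exceeds any given constant when $c_1$ is large. By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_J\in\{\pm1\}^d$ with $|\langle a_i,a_j\rangle|\le d/8$ for $i\ne j$. Put $a_0=0$.

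Write $Jt/T=j+u$ with $j\in\{0,\dots,J-1\}$ and $u\in[0,1]$. Set

$$\mu_t=\tfrac12\big((1-u)a_j+ua_{j+1}\big),\qquad\alpha_t=\sqrt d\,\operatorname{artanh}\mu_t,$$

where $\operatorname{artanh}$ acts coordinatewise. The steps have length at most $4dJ/(3T)\le\sqrt{\bar V/T}$.

Let $P_t^0$ be the product law on $\{\pm1\}^d$ with mean $\mu_t$. Let $k(y)$ be the largest $i\ge1$ with $\langle y,a_i\rangle\ge d/8$, or zero if there is none. For $i\notin\{j,j+1\}$, we have $\langle\mu_t,a_i\rangle\le d/16$. If $j\ge1$, one of $a_j,a_{j+1}$ has inner product at least $3d/16$ with $\mu_t$.

By Hoeffding's inequality, $k(y)\in\{j,j+1\}$ except with $P_t^0$-probability at most $\zeta=Je^{-d/512}\le Q^{-3}$. Likewise, $k(y)=0$ except with $P_0^0$-probability at most $\zeta$.

*Step 2 (two hypotheses).* Let $\ell=\lceil20\sqrt T\rceil$ and $h(y)=1+k(y)/\ell\in[1,2]$. Let $P_t^1$ be proportional to $hP_t^0$. Choose $|\mathcal X|$ so that all numbers $|\mathcal X|P_0^i(y)$, for $i\in\{0,1\}$, are integers exceeding $1000Q^2$.

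Under hypothesis $i$, label $\mathcal X$ uniformly at random so that exactly $|\mathcal X|P_0^i(y)$ points have label $y$. Let $\mathcal T(x)$ be the label of $x$ divided by $\sqrt d$. Then the label of $x_t$ has law $P_t^i$, and the log-partition function $A^i$ does not depend on the labeling. Assumption (A3) holds because $P_t^0$ has covariance at least $\frac34I$ and $P_t^1\ge P_t^0/2$.

We have

$$A^1(\alpha_t)-A^0(\alpha_t)=\log\mathbb E_{P_t^0}h-\log\mathbb E_{P_0^0}h\ge\frac{Jt/T-2}{2\ell}-\frac1\ell.$$

For $J\ge16$, summation gives

$$\Gamma:=\sum_t\big(A^1(\alpha_t)-A^0(\alpha_t)\big)\ge\frac{J\sqrt T}{200}.\tag{19}$$

*Step 3 (indistinguishability).* We have

$$\chi^2(P_t^1\|P_t^0)\le\operatorname{Var}_{P_t^0}h\le(1+\zeta J^2)/\ell^2\le2/\ell^2.$$

By Pinsker's inequality, the laws of the two sequences of observed labels are within $0.05$ in total variation. Also, $P_0^0$ and $P_0^1$ are within $\zeta$.

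The *transcript* consists of the estimator's random seed and all observed or queried points with their labels. Given any part of it, the remaining labels are uniformly arranged on the unseen points. Consider an ideal experiment in which each observation is a uniform unseen point with a label from $P_t^i$, and each new query receives an independent label from $P_0^i$.

At most $2Q$ points are seen, and each label class has more than $1000Q^2$ points. Each step of the real experiment can thus be coupled to the ideal one except with probability $2Q/(1000Q^2)$. Hence the transcripts under the two hypotheses are within $0.05+Q\zeta+0.008<0.1$ in total variation.

*Step 4 (conclusion).* Let $D^i$ be the plain regret computed from the transcript with $A^i$ in (1). It is the true plain regret under hypothesis $i$, and $D^0-D^1=\Gamma$.

Suppose the first assertion fails. Under either hypothesis, $R'\le4c_2J^2+3$ with probability at least $3/4$. For our choice of constants, Lemma 1 and (19) give $|D^i|<\Gamma/2$ with probability at least $0.7$ under hypothesis $i$. The two events are disjoint, which contradicts Step 3.

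For the second assertion, Lemma 1 gives $D^1\ge-3$ with probability at least $0.85$ under hypothesis 1. By Step 3, $D^0\ge\Gamma-3$ with probability at least $0.75$ under hypothesis 0. Some fixed labeling attains this probability, and (19) completes the proof. □

*Remark 3:* For $Q$ polynomial in $T$, we may take $d$ and $1/\lambda$ of order $\log T$. The energy terms in Theorem 2 and Corollary 1 are then tight up to logarithmic factors. For paths with steps at most $C/T$, these terms are $C^2$ and $C\sqrt T$. In the parameter range of Theorem 3, black-box estimators with mass at most one therefore cannot improve the order $C\sqrt T$ of [1] by more than logarithmic factors.

### B. Stationary Ising Sources

We now allow the estimator to inspect the model. Cryptographic hardness of distribution learning goes back to [23]. For Ising models, hardness in the presence of samples has been studied for identity testing [24] and for generating new samples [25]. The task here is to evaluate the density.

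We use the *symmetric external Diffie–Hellman* (SXDH) assumption, as in [26]. For a security parameter $\kappa$, one can efficiently generate groups $\mathbb G_1,\mathbb G_2$ of prime order $p\ge2^\kappa$, with generators $g_1,g_2$ and a nondegenerate bilinear pairing. Elements have unique recognizable encodings, and all operations are efficient. The assumption is that, in each group, no randomized polynomial-time test distinguishes $(g^a,g^b,g^{ab})$ from $(g^a,g^b,g^c)$ with nonnegligible advantage, for uniform $a,b,c$.

*Theorem 4:* Assume SXDH. Fix $\gamma>1$ and a polynomial horizon $T=T(N)\ge1$. No randomized polynomial-time estimator achieves $R_T\le T$ with probability at least $2/3$ on every stationary Ising source with $N$ spins and width at most $\gamma$, for all large $N$. This holds even if the estimator is given $\theta$.

*Proof of Theorem 4:* We construct a recognizable set whose size is hidden even from an observer of uniform samples. We then encode this set in the phases of an Ising model. Constants may depend on $\gamma$, and real numbers are computed to exponential precision.

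*Step 1 (a set of hidden size).* We use a standard subspace-hiding argument (cf. [26]). Let $e_1,e_2,e_3$ be a uniformly random basis of $\mathbb Z_p^3$, with dual basis $e_1^*,e_2^*,e_3^*$.

In experiment $(i,j)$, a $2\times3$ matrix $W$ has independent uniform rows in the span of the first $i$ basis vectors. The observer receives $g_1^W$ and polynomially many independent triples $g_2^y$, where $y$ is uniform in the span of the last $j$ dual vectors. Powers are taken entrywise.

Given a challenge $(g_2^a,g_2^b,g_2^c)$, we can choose the basis ourselves and take each $y$ to be a random linear combination of $e_3^*+ae_2^*$ and $be_3^*+ce_2^*$. If $c\ne ab$, this produces experiment $(1,2)$. If $c=ab$, it produces $(1,1)$, because replacing $e_3^*$ by $e_3^*+ae_2^*$ preserves both $e_1$ and the law of the basis.

Symmetrically, a challenge in $\mathbb G_1$ and the vectors $e_1+ae_2$ and $be_1+ce_2$ produce $(2,1)$ or $(1,1)$. Under SXDH, experiments $(1,2)$ and $(2,1)$ are therefore indistinguishable.

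In these two experiments, except with probability $O(1/p)$, the samples are uniform on

$$\mathcal S=\{g_2^y:Wy=0\},$$

and $|\mathcal S|$ equals $p^2$ and $p$, respectively. Given $g_1^W$, the pairing decides membership in $\mathcal S$ in polynomial time.

*Step 2 (a quadratic encoding).* Take a circuit of AND and NOT gates for membership, with $q\ge\kappa$ inputs and gates in total, where $q$ is polynomial in $\kappa$. Introduce one Boolean variable for each. Add the penalty $ab-2(a+b)c+3c$ for each gate $c=a\wedge b$, the penalty $(a+c-1)^2$ for each gate $c=\neg a$, and the penalty $1-c$ for the output.

In $\pm1$ variables, the sum is a multilinear quadratic polynomial $P$ whose absolute coefficients sum to $O(q)$. Its zeros on $\{\pm1\}^q$ correspond bijectively to $\mathcal S$, and $P\ge1$ at all other points of the cube.

*Step 3 (bounded width).* We replace each variable by a Curie–Weiss block, following the phase gadget method of [6], [27]. Fix $\beta\in(1,\gamma)$, and let $\rho>0$ solve $\rho=\tanh(\beta\rho)$. Put $n=2q^7+1$. On $\{\pm1\}^n$, let $\nu(\sigma)$ be the law proportional to $e^{\beta n\bar\sigma^2/2}$, where $\bar\sigma$ is the average spin. It can be sampled and evaluated efficiently, since $\bar\sigma$ takes only $n+1$ values.

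Let $\Phi(u)$ be $\beta u^2/2$ plus the binary entropy of $(1+u)/2$. Since $\Phi'(u)=\beta u-\operatorname{artanh}u$, the function $\Phi$ has a unique and nondegenerate maximum on $[0,1]$, at $\rho$. The entropy bounds for binomial coefficients give

$$\nu\big\{\big||\bar\sigma|-\rho\big|>\tau\big\}\le O(n^2)\,e^{-\Omega(n\tau^2)}.\tag{20}$$

Take $q$ blocks, so that $N=qn$. Let $z\in\mathbb R^q$ be the vector of block averages divided by $\rho$, and let $s=\operatorname{sign}z$. Define

$$\pi(x)=\frac{\nu^{\otimes q}(x)\,e^{-2qP(z)}}{\mathcal Z}.\tag{21}$$

This is an Ising model of width at most $\beta+O(q^2/n)$, which is below $\gamma$ for large $q$.

There is a constant $c_3$ such that $2q|P(z)-P(s)|\le c_3q^2\|z-s\|_\infty$. Call $x$ *typical* if the right side is at most one. Let $\mathcal E$ be the event that $x$ is typical and $P(s)=0$. Under $\nu^{\otimes q}$, the vector $s$ is uniform and independent of typicality. The contributions to $\mathcal Z$ are as follows.

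- Atypical points have probability $e^{-\Omega(q^3)}$ by (20) and weight at most $e^{O(q^2)}$. They contribute $e^{-\Omega(q^3)}$.
- Typical points with $P(s)\ge1$ contribute at most $e^{1-2q}$.
- The event $\mathcal E$ has probability $(1-o(1))|\mathcal S|2^{-q}$, and its weights lie in $[1/e,e]$.

Consequently,

$$\log\mathcal Z=\log|\mathcal S|-q\log2+O(1),\qquad\pi(\mathcal E)\ge1-O(e^{-q}).\tag{22}$$

*Step 4 (the reduction).* A uniform element of $\mathcal S$ determines a uniform zero $s$ of $P$. Draw each block from $\nu$ conditioned on the corresponding sign. Accept the result with probability $\mathbf 1_{\mathcal E}\,e^{-2qP(z)-1}$. The overall acceptance probability is bounded below by a constant, and accepted points have law $\pi(\cdot\mid\mathcal E)$. By (22), we can thus simulate $T$ samples from $\pi$ in polynomial time, with total variation error $o(1)$.

Suppose an estimator as in the theorem exists. Run it on these samples, giving it the parameters of (21), and compute

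$$\frac1T\sum_{t=1}^T\log\frac{\nu^{\otimes q}(x_t)\,e^{-2qP(z(x_t))}}{\hat f_t(x_t)}=\log\mathcal Z+\frac{D_T}{T}.$$

By Lemma 1, $|D_T|/T\le11$ with probability at least $2/3-0.05-o(1)>0.6$. By (22), we then know $\log|\mathcal S|$ up to an additive constant. This distinguishes $|\mathcal S|=p^2$ from $|\mathcal S|=p$ with constant advantage, contradicting Step 1. □

*Remark 4:* The threshold $\gamma=1$ cannot be lowered. At any fixed width below one, Glauber dynamics mixes rapidly [28], and annealing [13] normalizes a given model in polynomial time.

*Remark 5:* The source (21) is reached from the uniform distribution by one jump of length at most $\gamma\sqrt N$. Under SXDH, no polynomial-time estimator can therefore have regret $\operatorname{poly}(N)\sqrt{(1+C)T}$ on all drifting Ising sources of width at most $\gamma$, for any fixed $\gamma>1$. By Remark 1, spreading the same displacement over half of the horizon permits regret $\operatorname{poly}(N,\log T)\,T^{1/3}$.

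## V. Conclusion

When normalization is costly, the total drift does not determine how well an exponential-family source can be tracked. The energy of its path matters as well. For well-specified sources with a bounded statistic, nondegenerate Fisher information, a known start, and small energy, we obtained regret of order $1+C^{2/3}T^{1/3}+TV$ in polynomial time. The last term is necessary for black-box estimators, up to logarithmic factors. Under SXDH, slow drift from a known start makes some Ising sources tractable that are intractable when stationary.

We have not optimized the powers of $1/\lambda$ and $\log T$, and we report no experiments. Our estimates can be evaluated, but we do not provide a way to sample from them. Whether the precise dependence on $V$ in Theorem 3 also holds for Ising models remains open.
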